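# Memory, or Just a Crowd?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A higher order Markov chain can fit pooled Web trails better than a first order chain for two reasons: users may have memory, or they may differ from one another. We ask how high the order of the pooled counts must be before these explanations can be told apart. For users of order at most $k$ on $n$ pages, the answer is $\Theta(n^2\min\{k,n\}+kn)$, whatever the size of the population. Counts of this order determine whether every user is Markovian. At a constant fraction of this order, a population in which 99% of the traffic comes from strongly non-Markovian users can have exactly the same counts as a population of Markovian users.

**Categories and Subject Descriptors.** G.3 [**Mathematics of Computing**]: Probability and Statistics

**General Terms.** Theory

**Keywords.** Markov chains, User models, Mixtures, Exchangeability

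## 1. INTRODUCTION

A Web user is *Markovian* if her next page depends on her past only through her current page. Chierichetti, Kumar, Raghavan, and Sarlós [4] examined this assumption by pooling the trails of many users, counting how often each short sequence of pages occurs, and fitting chains of increasing order to the counts. The fit improved with the order, and they concluded that users are not Markovian.

Pooled traffic, however, can have memory when no user has any. Take three pages on a circle, and let half the users always move clockwise and the other half always move counterclockwise. Every user is Markovian. Yet on the pooled data a first order chain predicts half of the clicks, and a second order chain predicts all of them. This raises the question we study: can pooled counts tell whether the *individual* users are Markovian, and if so, counts of what order?

There are two reasons to expect a discouraging answer. A population may contain any number of different users, and their departures from Markovian behavior may cancel. Moreover, a single user of order $k$ on $n$ pages can make about $n^k$ clicks before she repeats a history.

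We show that the order needed is nevertheless only
$$\Theta\left(n^2\min\{k,n\}+kn\right),$$
which is $\Theta(kn^2)$ for $k\le n$. At this order there is a simple criterion. All users are Markovian if and only if any two sequences that start at the same page, and use each link equally often, have the same pooled frequency. We assume nothing about the number of users, their mixing times, or their smallest transition probabilities.

Below this order every criterion fails. We construct two populations with identical counts, and hence identical maximum likelihood chains and likelihood curves. In one of them everybody is Markovian. In the other, almost all traffic comes from users for whom a second page of history nearly doubles the success rate of prefetching.

Our results concern exact frequencies, that is, what can be learned from unlimited data. We do not bound the number of samples.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats users who can move quickly between any two histories. The general upper bound is in Section 5 and the matching lower bound in Section 6.

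## 2. RELATED WORK

The order of navigation data has been revisited with more careful model selection [14, 16]. Like [4], these papers fit one model to all the trails.

That heterogeneity can pass for memory has been known at least since the mover–stayer model [1], and it is a standard concern in econometrics [2, 3, 7]. Chamberlain [3] and Quintana and Newton [15] test the order of dependence in binary data while allowing individuals to differ. The symmetry of equivalent sequences is a familiar necessary condition in this literature. Our question is when it becomes sufficient.

The closest result is the theorem of Diaconis and Freedman [5]: a recurrent process with this symmetry at *every* length is a mixture of Markov chains. Zaman studied finite sequences with the symmetry [17] and proved an approximate finite form of the theorem [18]. Our result is an exact finite form for mixtures of order $k$ chains, with the optimal length up to a constant. We know of no earlier finite bound that holds for all such mixtures.

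Mixtures of Markov chains can be identified or learned under rank or separation conditions [6, 9, 10]. These conditions involve the number of components. We allow any number of components and do not try to recover them.

Several of our tools have familiar ancestors. Lemma 5 is the zero-variance argument common in work on exchangeability. Recovering a chain from its loops is in the spirit of Livšic's theorem [12], and splitting a walk into a short part and removable cycles is in the spirit of Parikh's theorem [13]. Lemma 13 is a stationary Markov analogue of the representation of finite exchangeable sequences by signed mixtures [8, 11].

## 3. PRELIMINARIES

Throughout, there are $n\ge2$ pages and $k\ge2$. A *link* is an ordered pair of pages, possibly equal. A *walk* $x$ is a finite sequence of pages. We write $|x|$ for its number of steps and $c(x)$ for the vector that counts its uses of each link. If $x$ ends where $y$ starts, $xy$ is their concatenation. A *history* is a sequence of $k$ pages.

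**DEFINITION 1 (USER).** *A user is a stationary Markov chain of order at most $k$ in which the histories of positive probability can all be reached from one another. She is Markovian if her order is at most $1$.*

The reachability condition prevents a single user from being a mixture herself. It holds when her trails are joined through a reset page, as in [4].

Let $\theta(x)$ be the probability that $|x|+1$ consecutive pages of user $\theta$ spell $x$. She *can take* $x$ if $\theta(x)>0$. For a history $\alpha$ that she can take, let $\theta(x\mid\alpha)=\theta(\alpha x)/\theta(\alpha)$. The walk $x$ *leads* from $\alpha$ to $\alpha'$ if $\theta(\alpha x)>0$ and $\alpha x$ ends with $\alpha'$. The least length of such a walk is the *distance* from $\alpha$ to $\alpha'$, and the largest distance is her *diameter*. The definition of order gives the following.

**FACT 2.** *If $|p|\ge k$ and a user can take $xp$ and $py$, then she can take $xpy$.*

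**DEFINITION 3 (POPULATION).** *A population is a probability distribution on users, giving their shares of the traffic. Its pooled law is $\mu(x)=\mathbb E[\theta(x)]$. Its order $\ell$ counts are the numbers $\mu(x)$ with $|x|=\ell$.*

With unlimited data, the order $\ell$ maximum likelihood chain is computed from these counts. They determine the counts of every lower order.

We take populations to be finite. The proofs extend to arbitrary populations after discarding a null set of users, since only finitely many walks are involved.

**DEFINITION 4 (EXCHANGEABILITY).** *Walks $x,x'$ are equivalent if they start at the same page and $c(x)=c(x')$. A population is $\ell$-exchangeable if $\mu(x)=\mu(x')$ for all equivalent walks of length at most $\ell$.*

A Markovian user gives equivalent walks the same probability. Hence any population with the same order $\ell$ counts as a population of Markovian users is $\ell$-exchangeable.

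Finally, a *circulation* $d$ is a nonnegative integer vector on the links, with equal inflow and outflow at each page. Its size $|d|$ is the sum of its entries. Its graph $G(d)$ consists of the links it uses and their endpoints, and we denote their numbers by $\mathrm{links}(d)$ and $\mathrm{pages}(d)$. The components of $G(d)$ are strongly connected. By Euler's theorem, each component of $d$ is the count vector of a closed walk.

## 4. USERS OF SMALL DIAMETER

Exchangeability is a statement about averages. We first show that on loops it holds for each user separately, because going around a loop twice squares its probability.

**LEMMA 5.** *Consider an $\ell$-exchangeable population and a history $\alpha$. Let $x,x'$ be equivalent walks such that $\alpha x$ and $\alpha x'$ end with $\alpha$, and $k+2|x|\le\ell$. Then $\theta(x\mid\alpha)=\theta(x'\mid\alpha)$ for every user $\theta$ who can take $\alpha$.*

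PROOF. The walks $\alpha xx$, $\alpha xx'$, and $\alpha x'x'$ are equivalent. Therefore
$$0=\mu(\alpha xx)-2\mu(\alpha xx')+\mu(\alpha x'x')=\mathbb E\Big[\theta(\alpha)\big(\theta(x\mid\alpha)-\theta(x'\mid\alpha)\big)^2\Big],$$
where users with $\theta(\alpha)=0$ contribute zero. □

**LEMMA 6.** *In an $\ell$-exchangeable population, every user whose diameter $D$ satisfies $5k+6D\le\ell$ is Markovian.*

PROOF. Let $\alpha,\alpha'$ be histories that she can take and that end at the same page. Let $\beta,\beta'$ be $k$-step walks from this page. We claim that
$$\theta(\beta\mid\alpha)\,\theta(\beta'\mid\alpha')=\theta(\beta'\mid\alpha)\,\theta(\beta\mid\alpha').\tag{1}$$
There is nothing to prove if both sides vanish, so by symmetry assume that the left side is positive.

Choose three walks of length at most $D$: a walk $a$ leading from $\alpha$ to $\alpha'$, and walks $\rho,\rho'$ leading from the final histories of $\beta,\beta'$ to $\alpha$. Then $\beta\rho$, $a$, and $\beta'\rho'$ are closed walks at one page. Lemma 5 therefore applies to
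$$x=\beta\rho\,a\,\beta'\rho',\qquad x'=\beta'\rho'\,a\,\beta\rho.$$
The walks $\rho,a,\rho'$ contribute the same positive factors to $\theta(x\mid\alpha)$ and to $\theta(x'\mid\alpha)$. Cancelling them gives (1).

Summing (1) over $\beta'$ gives $\theta(\beta\mid\alpha)=\theta(\beta\mid\alpha')$. Thus her next step depends only on her current page. □

**COROLLARY 7.** *If all transition probabilities of all users are positive and the population is $11k$-exchangeable, then every user is Markovian.*

PROOF. Each user has diameter at most $k$. □

In general the diameter can be $n^k-1$, as it is for a user who follows a de Bruijn cycle. Lemma 6 alone thus gives a bound exponential in $k$.

## 5. ARBITRARY USERS

In this section we remove the dependence on the diameter. Set
$$\kappa=\min\{k,n\},\qquad \Lambda=\kappa n+k,\qquad m=12n\Lambda,\qquad \ell=20m.$$

**THEOREM 8.** *If a population is $\ell$-exchangeable for $\ell=240\,(n^2\min\{k,n\}+kn)$, then every user in it is Markovian.*

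A non-Markovian user can take a long walk that repeats no history. We will rearrange this walk so that it does repeat one. By exchangeability, some user can take the rearranged walk, and the repetition forces her to move freely in a subgraph. Passing from user to user, we enlarge such subgraphs without end, which is impossible. The difficulty is to keep all the walks short.

For the rest of the section the population is $\ell$-exchangeable.

### 5.1 From a loop to a subgraph

Say that a user *owns* a graph if she can take every walk in it.

**LEMMA 9.** *Let $u$ be a closed walk with $k\le|u|\le m$. A user who can take $uu$ owns $G=G(c(u))$.*

PROOF. Let $\theta$ be the user and $\alpha$ the final history of $u$, so that $\theta(u\mid\alpha)>0$. For a circulation $d$ on $G$ with $|d|\le m$, let $T_d$ be a closed walk that starts where $u$ does and has counts $c(u)+d$. Define
$$f(d)=\theta(T_du\mid\alpha).$$
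By Lemma 5, this does not depend on the choice of $T_d$.

If $|d|+|d'|\le m$, the walks $T_duT_{d'}u$ and $T_{d+d'}uT_0u$ are equivalent and have length at most $5m$. Lemma 5 gives
$$f(d)f(d')=f(d+d')f(0).\tag{2}$$
Both $f(0)=\theta(u\mid\alpha)^2$ and $f(c(u))=\theta(u\mid\alpha)^3$ are positive. A simple cycle $z$ of $G$ has $c(z)\le c(u)$, so (2) with $d=c(z)$ and $d'=c(u)-c(z)$ shows that $f(c(z))>0$. Every circulation is a sum of simple cycles. Using (2) again, $f(d)>0$ whenever $|d|\le m$.

Any $k$-step walk in $G$ extends to a closed walk in $G$ of length at most $k+n\le m$. Inserting this closed walk into $u$ gives some $T_d$. Hence $\theta$ can take every $k$-step walk in $G$, and Fact 2 completes the proof. □

### 5.2 Shortening a walk

Next we show that a closed walk can be rearranged to repeat a history long before its length reaches $n^k$.

**LEMMA 10.** *Let $K$ be a connected circulation on $v$ pages with $|K|\ge8\Lambda v$. Then $K$ is the count vector of a closed walk of the form $papb$, where $|p|=k$.*

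PROOF. We first find a $k$-step walk $p$ with $3c(p)\le K$.

Suppose $k\le n$, and let $K'=\lfloor K/3\rfloor$ entrywise. The remainder $K-3K'$ has size at most $2v^2$. Since $K$ is balanced, the surpluses of outflow over inflow in $K'$ total at most $v^2$. So $K'$ decomposes into at most $v^2$ open walks and at most $v$ closed walks. As
$$|K'|\ge(8kv^2-2v^2)/3\ge2kv^2,$$
one of these walks has at least $k$ steps.

Suppose $k>n$. Write $K$ as a positive integer combination of at most $v^2$ simple cycles, by repeatedly removing a cycle until one of its links is exhausted. Round each coefficient down to a multiple of $3$. This gives a circulation $K'$ with $3K'\le K$ and
$$|K'|\ge(|K|-2v^3)/3\ge kv.$$
One of its at most $v$ components has size at least $k$, and we take $p$ from an Euler tour of it.

In both cases $K-2c(p)$ uses every link of $K$, so it is connected. Add two auxiliary edges from the first page of $p$ to its last page. The result is balanced and has an Euler tour that starts with an auxiliary edge. Replace both auxiliary edges by $p$. □

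For a walk $y$ and a circulation $r$ on the pages of $y$, let $y\oplus r$ be the class of walks that start where $y$ does and have counts $c(y)+r$. However we split $r$ into closed walks, some member of this class contains each of them as a contiguous block: simply insert them into $y$.

Call a class *seen* if its length is between $k$ and $\ell$ and its members have positive pooled probability. By exchangeability, a class of such length is seen as soon as some user can take one member. Every member of a seen class can be taken by some user.

**LEMMA 11.** *Let $s,r$ be circulations such that $y\oplus(s+r)$ is seen. Then $y'\oplus(s+r')$ is seen for some walk $y'$ and circulation $r'$, where $y'$ visits the same pages as $y$, $|y'|\le n^2$, and $|r'|\le8n\Lambda$.*

PROOF. Cut $y$ at the first visit to each page, and erase the cycles within each of the at most $n$ pieces. This gives $y'$. Add the erased cycles to $r$.

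While $|r|>8n\Lambda$, some component $K$ of $r$ has $|K|\ge8\Lambda\,\mathrm{pages}(K)$. By Lemma 10, some user can take a member of the class that contains a block $papb$ with counts $K$. By Fact 2, she can also take the walk in which this block is replaced by $pb$, and this walk still has at least $k$ steps. So we may subtract $c(pa)$ from $r$ and repeat. □

### 5.3 Enlarging the subgraphs

PROOF OF THEOREM 8. Suppose that some user is not Markovian. Removing the Markovian users and renormalizing preserves exchangeability, so we may assume that no user is Markovian. By Lemma 6, every user then has diameter greater than $3m$.

A *certificate* is a walk $y$ together with circulations $d,r$ such that

(i) $y\oplus(2d+r)$ is seen, $|y|\le n^2$, and $|r|\le8n\Lambda$;

(ii) each component of $d$ has size at least $k$, and $|d|\le\kappa\,\mathrm{links}(d)+k\,\mathrm{pages}(d)$.

Condition (ii) gives $|d|\le n\Lambda$, so the class in (i) has length at most $11n\Lambda\le m$. By Lemma 11, every seen class yields a certificate on the same pages with $d=0$. In particular, certificates exist.

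Choose a certificate that maximizes the number of pages of $y$ and, subject to this, $\mathrm{links}(d)$. Call a link *new* if $d$ does not use it. We will construct a better certificate.

*Step 1: a long extension.* Let $H_1,H_2,\ldots$ be the components of $G(d)$, and let $u_i$ be an Euler tour of the part of $d$ on $H_i$. Some user $\theta$ can take a member $w$ of $y\oplus(2d+r)$ that contains every $u_iu_i$. By Lemma 9, she owns every $H_i$.

The distance from the first history of $w$ to its last is at most $m$, while her diameter exceeds $3m$. By the triangle inequality, there is a shortest path of $m$ steps either out of the last history or into the first. So she can take $wx$ or $xw$, where $|x|=m$ and

(∗) if one history occurs in $x$ exactly $j$ steps after another, then its distance from the other is $j$.

The walk $x$ visits only pages of $y$. Otherwise the extended walk would yield a certificate with more pages.

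Write $x=C_0e_1C_1\cdots e_hC_h$, where $C_0$ runs until the last visit to the first page of $x$, $e_1$ is the next step, and so on. The $C_i$ are closed walks, possibly empty, based at distinct pages. Thus $h<n$. Let $q=\sum_ic(C_i)$, and obtain $y_1$ by attaching $e_1\cdots e_h$ to the appropriate end of $y$. The class $y_1\oplus(2d+r+q)$ is seen and has length at most $2m$.

Since $|q|\ge m-n$, some component $K$ of $q$, on $v$ pages, has
$$|K|\ge(12\Lambda-1)v.$$
It is made up of at most $v$ of the walks $C_i$.

*Step 2: a closed walk with many new links.* We find a closed walk $z$ in $G(K)$ that uses $t\ge1$ distinct new links and satisfies
$$|z|\le\kappa t,\qquad |z|\le\kappa n.\tag{3}$$

Since $\theta$ owns $H_i$, any two histories lying in $H_i$ are at distance at most $n+k$. By (∗), all $k$-step subwalks of $x$ that lie in $H_i$ are contained in one stretch of at most $n+2k$ steps.

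The $H_i$ are disjoint, so at most $v$ of them share a page with $K$. Delete their stretches from the walks $C_i$ that make up $K$. At most $2v$ pieces remain, of total length at least
$$(12\Lambda-1-n-2k)v\ge2\Lambda v.$$
Hence some piece has length at least $\Lambda$. Any $k$ consecutive steps of this piece include a new link, since otherwise they would lie in a single $H_i$ and would have been deleted.

If $k>n$, let $z$ be a simple cycle of $G(K)$ through one of these new links. Then (3) holds because $\kappa=n$.

If $k\le n$, then $\Lambda=k(n+1)$, so the piece has at least $n+1$ steps on new links. Two of them leave the same page. Choose a closest such pair, and let $z$ run from the first of them up to, but not including, the second. The new steps of $z$ leave distinct pages, so they use $t\le n$ distinct links. Each is followed by fewer than $k$ consecutive old steps. This gives (3).

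*Step 3: a user who can repeat $z$.* By Lemma 10, $K$ is the count vector of a closed walk $u=papb$ with $|p|=k$. Some user can take a member of $y_1\oplus(2d+r+q)$ that contains $u$. By Fact 2, she can replace this block by $papapb$.

Both $pa$ and $pb$ are closed walks at one page. So the resulting walk is equivalent to a walk $w'$ in which the block is $papbpa$. Its length is at most $3m$, and hence some user $\theta'$ can take $w'$. She can take both $up$ and $u=p(apb)$, and therefore $uu$. By Lemma 9, she owns $G(K)$.

*Step 4: a better certificate.* Let $j=1$ if $z$ meets $G(d)$, and $j=\lceil k/|z|\rceil$ otherwise. Put $d'=d+j\,c(z)$. Then $\mathrm{links}(d')=\mathrm{links}(d)+t$, and $d'$ satisfies (ii). Indeed, in the first case $z$ joins existing components and adds at most $\kappa t$ to the size. In the second it forms a component on new pages, of size between $k$ and $k+\kappa t$.

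Let $g$ be a shortest path in $G(K)$ from the end of $p$ to the start of $z$, and $g'$ a shortest path in $G(K)$ from there to the start of $p$. Replace one occurrence of $p$ in $w'$ by $p\,g\,z^{2j}g'p$. Since $\theta'$ owns $G(K)$, Fact 2 shows that she can take the result. By (3), its length is at most
$$3m+2n+2\Lambda+k\le\ell.$$

Thus $y_1\oplus(2d'+r')$ is seen for some circulation $r'$. Lemma 11, with $s=2d'$, gives a certificate on the same pages as $y$ and with more links. This is a contradiction. □

## 6. HIDING MEMORY

We now show that the order in Theorem 8 is necessary, even for detecting memory that is both widespread and useful. Following [4], we measure usefulness by *prefetching efficiency*: the largest probability with which a user's next page can be guessed from a given number of her most recent pages.

**THEOREM 12.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge9$, $k\ge2$, $\epsilon>0$, and $1\le\ell\le c_0(n^2\min\{k,n\}+kn)$. Then there are two populations with identical order $\ell$ counts such that*

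*(a) in the first, every user is Markovian;*

*(b) in the second, users of total weight at least $1-\epsilon$ have prefetching efficiency at most $1/2+\epsilon$ from one page, and at least $1-\epsilon$ from two pages.*

We first write the counts of a non-Markovian population as a combination of Markovian counts with coefficients of both signs. We then move the negative terms to the other side.

### 6.1 Signed mixtures

Let $\mathcal M_\ell$ be the real linear span of the order $\ell$ counts of Markovian users. For a circulation $d$ and an $\ell$-step walk $x$, let $F_d(x)$ be the number of closed walks with counts $d$ that begin with $x$.

**LEMMA 13.** *If $|d|\ge\ell$, then $F_d\in\mathcal M_\ell$.*

PROOF. Suppose that $\sum_xg(x)\theta(x)=0$ for every Markovian user $\theta$. It suffices to show that $\sum_xg(x)F_d(x)=0$.

Let $Z=(z_{ab})$ be an $n\times n$ matrix, and write $z^d=\prod_{a,b}z_{ab}^{d_{ab}}$. Let $a(x)$ and $b(x)$ be the first and last pages of $x$. Consider the polynomials
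$$\chi(t,Z)=\det(tI-Z),\qquad \Phi(t,Z)=\sum_xg(x)\,z^{c(x)}\operatorname{adj}(tI-Z)_{b(x),a(x)}.$$

Suppose that $Z$ is positive, with Perron eigenvalue $\lambda$ and left and right Perron vectors $L,R$ satisfying $L^{\mathsf T}R=1$. The stationary Markov chain with transition probabilities $z_{ab}R_b/(\lambda R_a)$ gives $x$ the probability
$$\lambda^{-\ell}L_{a(x)}\,z^{c(x)}R_{b(x)}.$$
Also, $\operatorname{adj}(\lambda I-Z)$ is a multiple of $RL^{\mathsf T}$. Hence $\Phi(\lambda,Z)=0$.

So $\Phi$ and $\chi$ have a common root for every positive $Z$. If $\Phi$ were nonzero, their resultant in $t$ would vanish identically, and they would have a common factor over the field $\mathbb R(Z)$. But $\chi$ is irreducible over this field, by the irreducibility of the generic determinant and Gauss's lemma, and $\Phi$ has smaller degree in $t$. Therefore $\Phi=0$.

Dividing by $\chi$ and expanding $(tI-Z)^{-1}=\sum_{j\ge0}Z^jt^{-j-1}$, we obtain
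$$\sum_xg(x)\,z^{c(x)}(Z^j)_{b(x),a(x)}=0\qquad\text{for all }j\ge0.$$
For $j=|d|-\ell$, the coefficient of $z^d$ on the left is $\sum_xg(x)F_d(x)$. □

### 6.2 Corridors

We next need long walks that repeat no history, however they are rearranged. A *corridor* is an equivalence class of walks, called its *routes*, none of which contains the same history twice. All routes have the same length, the same first page (the *entry*), and the same last page (the *exit*).

**LEMMA 14.** *On $N\ge3$ pages there is a corridor of length $\Omega(N^2\min\{k,N\}+kN)$.*

PROOF. Take the longest of the following corridors.

The first uses each of the $N^2$ links once. No route repeats even two consecutive pages.

The second follows a path through all $N$ pages and takes $k-1$ self-loops at each. It has a single route, of length $kN-1$, whose histories are distinct.

The third is defined for $k\ge4$. Let $q=\lfloor N/3\rfloor$ and $g=\min\{k-3,q\}$. Take pages $h_1,\ldots,h_g$ and disjoint sets $A,B$ of $q$ further pages each. Concatenate the closed walks
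$$h_1\to\cdots\to h_g\to a\to b\to h_1,\qquad (a,b)\in A\times B.$$
Every equivalent walk consists of these same $q^2$ rounds in some order. Since $k\ge g+3$, each history contains a link from $A$ to $B$. Each such link is used once, so no history repeats. The length is $q^2(g+2)=\Omega(N^2\min\{k,N\})$. □

### 6.3 The two populations

PROOF OF THEOREM 12. Reserve three *home* pages $0,1,2$. On the remaining pages place disjoint copies $Q_1,Q_2$ of the corridor of Lemma 14, with $N=\lfloor(n-3)/2\rfloor$. Let $T$ be its length, and choose $c_0$ so that $\ell\le T$.

Fix $0<\eta<1$. For each pair $\tau=(\tau_1,\tau_2)$ of routes of $Q_1,Q_2$, define a user who repeats the following cycle, starting at page $0$.

1. Go around $0\to1\to2\to0$ a random number $I$ of times.
2. Step to the entry of $Q_1$, follow $\tau_1$, and step back to $0$.
3. Go around $0\to2\to1\to0$ a random number $J$ of times.
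4. Step to the entry of $Q_2$, follow $\tau_2$, and step back to $0$.

Here $I$ and $J$ are drawn independently in each cycle, and take the value $i\ge0$ with probability $\eta(1-\eta)^i$.

This user has order at most $k$. At home, her last two pages determine her direction and her next corridor. In a corridor, her last $k$ pages either show when she entered it or form a history that occurs only once on her route. Let $\mu_\eta$ be the order $\ell$ counts of the population in which $\tau$ is uniform.

We claim that $\mu_\eta\in\mathcal M_\ell$. Let $\gamma_\tau(i,j)$ be the cyclic walk given by one cycle with $I=i$ and $J=j$. We also allow $i$ or $j$ to be $*$, meaning that the corresponding visit home is replaced by a direct link from one exit to the next entry. Let $W_{ij}(x)$ be the number of occurrences of the $\ell$-step walk $x$ in $\gamma_\tau(i,j)$, summed over $\tau$.

Since $\ell\le T$, no occurrence contains steps from both junctions between the corridors. The two junctions therefore contribute separately, and
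$$W_{ij}=W_{i*}+W_{*j}-W_{**}.\tag{4}$$

Each term on the right is $F_d$, where $d$ is the count vector of the corresponding cyclic walks. To see this, note that such a $d$ consists of the two corridors and at most one visit home, joined in a ring by links used once. A closed walk with these counts must cross each part in one go, following a route in each corridor and the forced walk at home. Such closed walks thus correspond bijectively to a choice of $\tau$ and a starting position.

By Lemma 13 and (4), every $W_{ij}$ lies in $\mathcal M_\ell$. The mean length of a cycle does not depend on $\tau$, so by the renewal-reward theorem $\mu_\eta$ is a scalar multiple of $\mathbb E[W_{IJ}]$. The space $\mathcal M_\ell$ is finite dimensional, hence closed, and the claim follows.

As $\eta\to0$, the law of each of our users tends to the equal mixture of the clockwise and counterclockwise walks on the home pages. Her prefetching efficiency therefore tends to $1/2$ from one page, and to $1$ from two pages. Let $\mu_0$ be the order $\ell$ counts of this mixture, which is a population of two Markovian users.

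Fix a basis $\nu_1,\ldots,\nu_M$ of $\mathcal M_\ell$ consisting of counts of Markovian users, and write
$$\mu_\eta-\mu_0=\sum_ia_i\nu_i.$$
Each $a_i$ tends to $0$ with $\eta$, and summing over all walks gives $\sum_ia_i=0$. Let $a_i^+$ and $a_i^-$ be the positive and negative parts of $a_i$, and put $\delta=\sum_ia_i^+=\sum_ia_i^-$. Then
$$\frac{\mu_0+\sum_ia_i^+\nu_i}{1+\delta}=\frac{\mu_\eta+\sum_ia_i^-\nu_i}{1+\delta}.$$
The left side gives the counts of a population satisfying (a). On the right side, the users we constructed have total weight $1/(1+\delta)$. For small enough $\eta$, this population satisfies (b). □

Theorems 8 and 12 together answer our question.

**COROLLARY 15.** *For $n\ge9$ and $k\ge2$, the least order of pooled counts that always determines whether a population of users of order at most $k$ is entirely Markovian is $\Theta(n^2\min\{k,n\}+kn)$.*
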